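\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\Place}{\textsc{Place}}
\newcommand{\Evict}{\textsc{Evict}}
\newcommand{\Move}{\textsc{Move}}

\title{Seat Arrangement under B-utility with Arbitrary Preferences:\\
An Asymptotically Sharp Degree Threshold for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{seat arrangement} problem, $n$ agents are assigned to the vertices of a graph, and an arrangement is exchange-stable if no two agents both gain by swapping seats. Under B-utility, where an agent cares only about her best neighbour, such an arrangement is known to exist if preferences are symmetric. We show that most seat graphs need no assumption on preferences. For large $n$, minimum degree at least $2n/3+n^{6/7}$ guarantees, for every preference profile, an arrangement in which no coalition can permute its seats so that all its members gain. The constant $2/3$ is optimal: at minimum degree $2n/3-1$ there may be no exchange-stable arrangement, and for every fixed $c>0$ deciding existence is NP-complete at minimum degree at least $2n/3-n^c$. At minimum degree at least $4n/5$ we give a polynomial-time algorithm that works for all $n$. The same existence guarantee holds with high probability for a random seat graph with edge probability at least $n^{-1/1000}$, and hence for almost every seat graph.
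\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that we are hosting a dinner, and that each guest will spend the evening talking to the person she likes most among those within earshot. We would like to seat the guests so that no two of them want to trade places. Affection, unfortunately, need not be returned. One guest may hope to talk to a second, who hopes to talk to a third, who hopes to talk to the first, while half of the room wants to be near the guest of honour. We have no control over these wishes, but we do have some control over the room. Which rooms allow a stable seating, whoever comes?

This is a question about \textsc{seat arrangement} \cite{bodlaender}. An instance has a set of agents with valuations over each other, and a graph with one vertex, or seat, for each agent. An assignment of agents to seats is \textit{exchange-stable} if no two agents would both be better off after swapping. Most of the literature uses \textit{S-utility}, under which an agent adds up her valuations of her neighbours. Rodr\'iguez \cite{rodriguez} introduced \textit{B-utility}, under which only her best neighbour counts, and \textit{W-utility}, under which only her worst neighbour counts.

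For all three utility types, symmetric preferences guarantee an exchange-stable arrangement \cite{massand,rodriguez}. Without symmetry the known results are largely negative. Deciding existence is NP-complete for all three types when the seat graph is a matching \cite{cechlarova,cechlarovamanlove,rodriguez}, and under S-utility it is NP-complete on a path and on a cycle \cite{ceylan}. We show that, under B-utility, a condition on the seat graph can replace symmetry altogether, and that almost every graph satisfies such a condition.

\subsection{Our contribution}
We call a seat graph \textit{B-universal} if, under B-utility, every preference profile has an arrangement in which no set of agents can permute their seats so that all of them strictly gain. Such an arrangement is in particular exchange-stable.

Our main result, Theorem \ref{thm:main}, is that for large $n$ every graph with $n$ vertices and minimum degree $\delta\geq 2n/3+n^{6/7}$ is B-universal. The constant $2/3$ cannot be lowered. Just below it, exchange-stable arrangements may fail to exist and deciding their existence is NP-complete, even for binary preferences (Theorem \ref{thm:hard}). The complexity of the binary case under B-utility was left open in \cite{rodriguez}. Nothing similar holds for S-utility, which fails even when $\delta=n-2$.

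Our second main result, Theorem \ref{thm:random}, is that the random graph $G(n,\rho)$ is B-universal with high probability for $\rho\geq n^{-1/1000}$. The preferences may be chosen by an adversary who has seen the graph. Table \ref{tab:summary} lists all our results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Seat graph & Under B-utility & Result\\
\hline
$\delta\geq 4n/5$ & B-universal, polynomial time & Theorem \ref{thm:alg}\\
$\delta\geq 2n/3+n^{6/7}$, $n$ large & B-universal & Theorem \ref{thm:main}\\
$\delta=2n/3-1$ & may be unstable & Theorem \ref{thm:hard}\\
$\delta\geq 2n/3-n^{c}$, fixed $c>0$ & existence is NP-complete & Theorem \ref{thm:hard}\\
$G(n,\rho)$, $\rho\geq n^{-1/1000}$ & B-universal w.h.p. & Theorem \ref{thm:random}\\
$G(n,\rho)$, $n^{-1}\ll\rho\ll n^{-2/3}$ & unstable w.h.p. & Corollary \ref{cor:sparse}\\
A path, or any power of it & B-universal, polynomial time & Proposition \ref{prop:tables}\\
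$k$-th power of a cycle, $k\geq2$ & B-universal, polynomial time & Proposition \ref{prop:tables}\\
\hline
\end{tabular}
\caption{Summary of results. Unstable means that some preference profile has no exchange-stable arrangement, and w.h.p.\ means with probability tending to $1$.}
\label{tab:summary}
\end{table}

If no two agents have the same first choice, a theorem of Aigner and Brandt \cite{aigner} seats everyone next to her first choice once $\delta\geq 2n/3$. The difficulty comes from popular agents. Nearly a third of the agents may have to miss their first choice. They then compete, according to the rest of their rankings, for a set of seats that may induce any graph, including one with no stable arrangement. We break such deadlocks by giving one of the competitors her first choice after all, in a seat taken from an agent on whom nobody relies. A random seating of the popular agents ensures that such a seat can always be found.

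\subsection{Related work}
Exchange stability was studied for roommates by Alcalde \cite{alcalde}, Cechl\'arov\'a \cite{cechlarova}, and Cechl\'arov\'a and Manlove \cite{cechlarovamanlove}. Massand and Simon \cite{massand} and Bodlaender et al.\ \cite{bodlaender} extended it to general seat graphs under S-utility. Berriaud et al.\ \cite{berriaud} gave unstable instances on paths and cycles with only three classes of agents. Positive results have typically restricted the preferences or changed the notion of stability. Bil\`o et al.\ \cite{bilo} treat agents on a line who care about their most distant neighbour. Aziz et al.\ \cite{aziz} allow only adjacent agents to swap, and ask which seat graphs then guarantee stability for binary preferences. They show that paths and cycles do, and they use odd preference cycles on complete bipartite graphs for a counterexample. Glitzner \cite{glitzner} studies pairwise stability in place of exchange stability.

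The closest work is the algorithm of Rodr\'iguez \cite{rodriguez} for B-utility and symmetric preferences. Its main steps seat an agent next to her best available partner, or seat a mutually best pair. Our operation \Place{} extends these steps to longer cycles, as in the top trading cycles procedure \cite{shapley}. Best-member preferences are also known to guarantee stable partitions in coalition formation \cite{romero}, but there the coalitions are not constrained by a graph.

The constant $2/3$ is the Corr\'adi--Hajnal threshold for partitioning a graph into triangles \cite{corradi}. Our lower bound adapts the usual tripartite example for that theorem, and our reduction parallels the hardness of perfect packings below their degree threshold \cite{kuhn}. Our operation \Move{} is the switching argument of Sauer and Spencer \cite{sauer}.

\subsection{Paper outline}
Section \ref{sec:prel} gives definitions and the results that we quote. Section \ref{sec:safe} develops the operations used in our positive results. Section \ref{sec:dense} treats seat graphs of large minimum degree, Section \ref{sec:random} treats random seat graphs, and Section \ref{sec:conc} lists open problems.

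\section{Preliminaries}
\label{sec:prel}
An instance consists of a set $P$ of $n\geq2$ \textit{agents}, a \textit{valuation function} $f_p:P\setminus\{p\}\to\mathbb{R}$ for each $p\in P$, and a simple undirected \textit{seat graph} $G=(V,E)$ with $|V|=n$. Preferences are \textit{binary} if all valuations are $0$ or $1$. We write $N(v)$ for the set of neighbours of a vertex $v$, and $\delta(G)$ for the minimum degree. The $k$-th \textit{power} of a graph joins all pairs of distinct vertices at distance at most $k$.

An \textit{arrangement} is a bijection from $P$ to $V$. We say that an agent is adjacent to a seat, or to another agent, if the corresponding seats are adjacent. The \textit{B-utility} of $p$ is the maximum of $f_p(q)$ over her neighbours $q$, and her \textit{S-utility} is the sum of these numbers. Both are $0$ at an isolated seat. We use B-utility unless we say otherwise.

A nonempty set of agents \textit{blocks} an arrangement if its members can permute the seats that they occupy so that each strictly increases her utility. An arrangement is \textit{exchange-stable} if no set of two agents blocks it, and \textit{coalition-exchange-stable} if no set blocks it. The graph $G$ is \textit{B-universal} if a coalition-exchange-stable arrangement exists for every choice of valuation functions.

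In our positive results $G$ has no isolated vertex, and we break ties arbitrarily so that each agent has a strict ranking of the others. An agent whose utility strictly increases obtains a neighbour whom she ranks above all her former neighbours. This is the only property of the valuations that these results use.

The \textit{favourite} $\varphi(p)$ of $p$ is the agent she ranks first. The \textit{favourite graph} has an arc from each $p$ to $\varphi(p)$. Its directed cycles, which we call \textit{favourite cycles}, are disjoint and have length at least two. Following the arcs from any agent leads to one of them. A \textit{leaf} is an agent who is nobody's favourite, and $\lambda$ denotes the number of leaves.

\begin{observation}
\label{obs:leaves}
For every $A\subseteq P$, at most $|A|+\lambda$ agents have their favourite in $A$. At most $2\lambda$ agents share their favourite with another agent. The undirected graph underlying the favourite graph has maximum degree at most $\lambda+2$, and each of its subgraphs has average degree at most $2$.
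\end{observation}
\begin{proof}
The in-degrees $d_q$ sum to $n$, so $\sum_{q:\,d_q\geq1}(d_q-1)=\lambda$. This gives the first claim and the degree bound. The second claim follows because $d_q\leq2(d_q-1)$ when $d_q\geq2$. Every out-degree is $1$, so no subgraph has more edges than vertices.
\end{proof}

The random graph $G(n,\rho)$ contains each possible edge independently with probability $\rho$. We use the inequalities of Chernoff, Hoeffding and Azuma (see \cite{janson}), and the following three theorems. Only the first is needed in Section \ref{sec:dense}.

\begin{known}[Aigner and Brandt \cite{aigner}]
\label{known:ab}
A graph with $N$ vertices and minimum degree at least $(2N-1)/3$ contains every graph with at most $N$ vertices and maximum degree at most $2$.
\end{known}

\begin{known}[Bondy and Erd\H{o}s \cite{bondy}]
\label{known:be}
Let $\ell\geq3$. A graph with at least $\ell s^2$ vertices contains a cycle of length $\ell$ or an independent set of size $s$.
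\end{known}

\begin{known}[Ferber, Nenadov and Peter \cite{ferber}, case of maximum density $2$]
\label{known:fnp}
Let $\Delta=\Delta(n)>1$ and $\rho=\omega(\Delta^{12}n^{-1/4}\log^3n)$. With high probability, $G(n,\rho)$ simultaneously contains all $n$-vertex graphs of maximum degree at most $\Delta$ whose subgraphs all have average degree at most $2$.
\end{known}

\section{Safe partial arrangements}
\label{sec:safe}
In this section $G$ has no isolated vertex. A \textit{partial arrangement} assigns distinct seats to some of the agents, and the other seats are \textit{free}. An agent is \textit{closed} if she is seated and is adjacent to no free seat. All other agents, seated or not, are \textit{open}.

The \textit{target} of an unseated agent $p$ is the open agent other than $p$ whom she ranks highest. It exists: either another agent is unseated, or the only free seat has an occupied neighbour.

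We give each seated agent $p$ an \textit{anchor}, who is a seated agent adjacent to $p$. Let $L(p)$ be the set of agents whom $p$ ranks above her anchor. We say that $p$ is \textit{content} if her anchor is $\varphi(p)$, and \textit{discontent} otherwise. The partial arrangement is \textit{safe} if the discontent agents can be linearly ordered so that, for every discontent $p$ and every $y\in L(p)$,
\begin{itemize}
\item $y$ is closed, and
\item $y$ is neither equal nor adjacent to any discontent agent who comes after $p$.
\end{itemize}
In particular, a partial arrangement is safe if all seated agents are content.

\begin{lemma}
\label{lem:safe}
A safe partial arrangement that seats every agent is coalition-exchange-stable.
\end{lemma}
\begin{proof}
Suppose that a set $C$ blocks it. A content agent cannot gain, so all members of $C$ are discontent. Let $p$ be the first of them in the order. After the permutation she has a neighbour $y$ whom she ranks above all her former neighbours, so $y\in L(p)$. As $y\neq p$ and $y$ does not come after $p$, we have $y\notin C$, and so $y$ has not moved. If $p$ keeps her seat, then $y$ was already her neighbour. Otherwise $p$ takes the seat of a later discontent agent, which is not adjacent to $y$. Both cases are contradictions.
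\end{proof}

We build safe partial arrangements with three operations.
\begin{description}
\item[\Place.] Put a set of unseated agents in free seats so that each is adjacent to her target, who becomes her anchor. Targets are evaluated before the operation.
\item[\Evict.] Let $t$ be an unseated agent whose favourite is seated. Let $w$ be a seated open agent who is adjacent to $\varphi(t)$ and is nobody's anchor. Unseat $w$ and give her seat to $t$, with anchor $\varphi(t)$.
\item[\Move.] Let $t$ be an unseated agent whose favourite is seated. Let $w$ be a seated agent who is adjacent to $\varphi(t)$ and belongs to no set $L(p)$. Let $z$ be a free seat adjacent to the anchor of $w$ and to every agent whose anchor is $w$. Move $w$ to $z$ and give her old seat to $t$, with anchor $\varphi(t)$. All existing anchors are kept.
\end{description}

\begin{lemma}
\label{lem:ops}
Each operation preserves safety and creates no new free seat. \Evict{} does not change the set of open agents. If all members of favourite cycles are seated and content, they remain so.
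\end{lemma}
\begin{proof}
By construction, no seat becomes free and every seated agent remains adjacent to her anchor. An open agent belongs to no set $L(p)$. Hence no member of such a set is moved or unseated, and all of them remain closed.

In \Place{}, append the new discontent agents to the order arbitrarily. By the definition of a target, their sets $L(p)$ consist of agents who were closed before the operation. So all members of all sets $L(p)$, old or new, were closed before the operation. Such an agent is not newly seated, and is not adjacent to a newly filled seat.

In \Evict{}, delete $w$ from the order if she was discontent. As $t$ is content, there is no new condition to check. Both $t$ and $w$ are open before and after the operation, because the seat in question has a free neighbour. The status of the other agents is unchanged.

In \Move{}, $t$ is again content. If $w$ is discontent, put her last in the order. Every member of a set $L(p)$ differs from $w$ and was closed, so she is not adjacent to $z$.

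Finally, if all members of a favourite cycle are content, then each is an anchor and cannot be evicted.
\end{proof}

A \textit{target cycle} is a cyclic sequence of at least two unseated agents, each of whom has the next one as her target.

\begin{lemma}
\label{lem:stuck}
If some agent is unseated, then \Place{} can be applied to a single agent, or there is a target cycle. If all members of favourite cycles are seated, then every target cycle contains an agent whose favourite is closed.
\end{lemma}
\begin{proof}
A seated target is open, so it has a free adjacent seat and \Place{} applies. If no target is seated, then following targets from any unseated agent leads to a cycle. An agent whose favourite is open has that favourite as her target. So a target cycle with no closed favourite would be an unseated favourite cycle.
\end{proof}

Before turning to general graphs, we deal with a long table, and with a round table at which conversation carries at least two seats in each direction.

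\begin{proposition}
\label{prop:tables}
The $k$-th power of a path is B-universal for $k\geq1$, and the $k$-th power of a cycle is B-universal for $k\geq2$. In both cases a coalition-exchange-stable arrangement can be found in polynomial time.
\end{proposition}
\begin{proof}
On the path, seat $p_1,\dots,p_n$ in this order, where $p_1$ is arbitrary and $p_{i+1}$ is the agent whom $p_i$ ranks highest among those not yet seated. Let $p_i$ be the first member of a blocking set. Then $i<n$, and she ends up in a seat $j\geq i$. Any neighbour $p_h$ with $h<i$ that she has there has not moved, and was already her neighbour. She ranks none of her other new neighbours above $p_{i+1}$. So she does not gain.

On the cycle, we use only \Place{} and keep the free seats consecutive. A seated target is adjacent to one of the two ends of the arc of free seats, and we use that end. If no target is seated, take a target cycle, say of length $\ell$. Number the first $\ell$ seats of the arc $1,\dots,\ell$, and seat the cycle on the odd seats in increasing order followed by the even seats in decreasing order. Consecutive members are at distance at most $2$. Lemmas \ref{lem:safe} and \ref{lem:ops} complete the proof.
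\end{proof}

\section{Seat graphs of large minimum degree}
\label{sec:dense}
We begin with a weaker degree bound, for which the three operations suffice on their own. In the counts below, every vertex is one of its own non-neighbours, so it has at most $n-\delta(G)$ of them.

\begin{theorem}
\label{thm:alg}
If $\delta(G)\geq4n/5$, then $G$ is B-universal, and a coalition-exchange-stable arrangement can be found in polynomial time.
\end{theorem}
\begin{proof}
We first seat the favourite cycles, following \cite{sauer}. Let $D$ be the undirected graph on $P$ formed by their arcs. It has maximum degree at most $2$. Start with any arrangement, and call an edge of $D$ bad if its ends are not in adjacent seats.

Suppose that $p$ is an end of a bad edge. At most $2n/5$ agents are non-adjacent to some $D$-neighbour of $p$, and at most $2n/5$ agents have a $D$-neighbour who is non-adjacent to $p$. Choose an agent $w$ of neither kind. She is neither $p$ nor a $D$-neighbour of $p$. After swapping $p$ and $w$, no edge at either of them is bad, and other edges are unaffected. Repeat until no edge is bad, and then unseat everyone outside the favourite cycles. All seated agents are now content.

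It remains to show that we can always increase the number of seated agents. If \Place{} does not apply to a single agent, then Lemma \ref{lem:stuck} gives unseated agents $p$ and $t$ such that $t$ is the target of $p$ and $\varphi(t)$ is closed. Fix a free seat $z$. Let $A$ be the set of seated agents not adjacent to $z$, let $B$ be the set of seated agents not adjacent to $\varphi(t)$, and let $C$ consist of the other seated agents. We have $|A|<n/5$. No free seat is adjacent to $\varphi(t)$, so $|B|$ plus the number of free seats is at most $n/5$. Hence $|C|>3n/5$. Every member of $C$ is open.

If some $w\in C$ is nobody's anchor, apply \Evict{} to $t$ and $w$. The target of $p$ is still $t$, so we can \Place{} $p$ at $z$.

Otherwise, more than $3n/5$ agents have their anchor in $C$. Discard those who lie in $A\cup B$ and those who are the anchor of a member of $A$. This discards at most $2|A|+|B|<3n/5$ agents. Any remaining $w$ lies in $C$, and her anchor and all agents anchored at her are adjacent to $z$. So \Move{} applies to $t$, $w$ and $z$.

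After at most $n$ rounds everyone is seated, and Lemmas \ref{lem:safe} and \ref{lem:ops} give the result.
\end{proof}

To reach the constant $2/3$ we use \Move{} and \Evict{} in separate cases. If there are few leaves, \Move{} gives every agent her favourite.

\begin{lemma}
\label{lem:few}
If $3(n-\delta(G))+\lambda<n$, then there is an arrangement in which every agent is adjacent to her favourite.
\end{lemma}
\begin{proof}
We have $\delta(G)>2n/3$, so by Theorem \ref{known:ab} we can seat the favourite cycles with all their members content. We add agents one at a time and keep everyone content. Then all sets $L(p)$ are empty.

If anyone is unseated, there is an unseated $t$ whose favourite is seated. If $\varphi(t)$ is open, we \Place{} $t$. Otherwise fix a free seat $z$, and let $A$ be the set of seated agents not adjacent to $z$. Exclude the following seats:
\begin{itemize}
\item those not adjacent to $\varphi(t)$, which include all free seats;
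\item those of agents whose favourite is in $A$;
\item those of the favourites of members of $A$.
\end{itemize}
By Observation \ref{obs:leaves}, we exclude at most $(n-\delta(G))+(|A|+\lambda)+|A|<n$ seats. \Move{} applies to $t$, the occupant of any remaining seat, and $z$.
\end{proof}

If there are many leaves, we keep some of them until the end. The next lemma shows that \Evict{} resolves every conflict among them, provided that the seats left for them inherit the degree condition.

\begin{lemma}
\label{lem:complete}
Suppose that all seated agents are content and all unseated agents are leaves. Let $S$ be the set of free seats, and let $m=|S|\geq1$. If every vertex of $G$ has more than $2m/3$ neighbours in $S$, then there is a safe arrangement of all agents in which fewer than $m/3$ are discontent.
\end{lemma}
\begin{proof}
We use \Place{} on single agents, and \Evict{} on occupants of $S$. Thus only leaves ever sit in $S$.

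Fewer than $m/3$ agents are ever seated as discontent. Indeed, when the first of them is about to be seated her favourite is closed, so fewer than $m/3$ seats are free. Every discontent agent is seated by \Place{} and uses up one of these seats.

Suppose that someone is unseated and \Place{} applies to no single agent. All members of favourite cycles are seated, as they are not leaves. By Lemma \ref{lem:stuck} there are unseated agents $p$ and $t$ such that $t$ is the target of $p$ and $\varphi(t)$ is closed. Fix a free seat $z$. More than $m/3$ seats of $S$ are adjacent to both $z$ and $\varphi(t)$. All of them are occupied, because $\varphi(t)$ is closed.

Their occupants are leaves, and a leaf can only be the anchor of a discontent agent. So one of these occupants, say $w$, is nobody's anchor. She is open, as she is adjacent to $z$. Apply \Evict{} to $t$ and $w$, and then \Place{} $p$ at $z$. This increases the number of seated agents, so eventually everyone is seated. The result is safe by Lemma \ref{lem:ops}.
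\end{proof}

We must now seat the other agents without spoiling the degrees into the free seats. Seating them one at a time does not work, since the admirers of a popular agent would use up her neighbourhood and nothing else. We therefore seat them two at a time, and use the second seat to compensate for the first. For a vertex $v$ and a nonempty set $S$ of seats, let $d(v,S)=|N(v)\cap S|/|S|$.

\begin{lemma}
\label{lem:pair}
Suppose that $d(v,S)\geq2/3$ for all $v\in V$, and let $y\in V$. There is a probability distribution on the edges of $G[S]$ with at least one end in $N(y)$, under which every seat of $S$ lies on the chosen edge with probability exactly $2/|S|$.
\end{lemma}
\begin{proof}
Let $s=|S|$ and $Z=S\setminus N(y)$, so $|Z|\leq s/3$. Let $H$ be obtained from $G[S]$ by deleting the edges inside $Z$. In $H$, vertices outside $Z$ have degree at least $2s/3$, and vertices in $Z$ have degree at least $s/3$.

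We claim that $|N_H(X)|\geq|X|$ for every nonempty $X\subseteq S$. If $X\subseteq Z$, then $|N_H(X)|\geq s/3\geq|X|$. If $X\not\subseteq Z$ and $|X|\leq2s/3$, then $|N_H(X)|\geq2s/3\geq|X|$. If $|X|>2s/3$, then every vertex has a neighbour in $X$.

By Hall's theorem there is a permutation $\pi$ of $S$ such that $\{v,\pi(v)\}$ is an edge of $H$ for all $v$. Choose $v\in S$ uniformly at random and return this edge.
\end{proof}

\begin{lemma}
\label{lem:many}
Let $n$ be sufficiently large and $\varepsilon=n^{-1/7}$. If $\delta(G)\geq(2/3+\varepsilon)n$ and $\lambda>\varepsilon n$, then there is a partial arrangement that satisfies the hypotheses of Lemma \ref{lem:complete}.
\end{lemma}
\begin{proof}
Let $k=\lfloor\varepsilon^2n/8\rfloor$, so that $k/\lambda<\varepsilon/8$.

\textit{Seating the cycles.} Let $b\leq n-\lambda$ be the number of agents on favourite cycles, and let $T$ be a uniformly random set of $b+k$ seats. Both $T$ and $V\setminus T$ have at least $k$ elements. By Hoeffding's inequality for sampling without replacement, the probability that some $v$ has $d(v,T)$ or $d(v,V\setminus T)$ below $2/3+3\varepsilon/4$ is at most $2n\exp(-\varepsilon^2k/8)<1$. Fix a set $T$ for which this does not happen.

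By Theorem \ref{known:ab}, we can seat the favourite cycles in $T$ with all their members content. The set $S_0$ of free seats consists of $V\setminus T$ and $k$ further seats, and $|S_0|\geq\lambda$. Therefore, for all $v$,
\begin{equation}
\label{eq:start}
d(v,S_0)\geq\frac23+\frac{3\varepsilon}{4}-\frac{k}{\lambda}\geq\frac23+\frac{5\varepsilon}{8}.
\end{equation}

\textit{Cutting the rest into pairs.} Each agent who is neither a leaf nor on a favourite cycle selects one of the agents whose favourite she is. The selections partition the agents outside the cycles into $\lambda$ chains $(q_1,\dots,q_\ell)$, where $\varphi(q_{i+1})=q_i$ and $q_\ell$ is a leaf. Order the chains by the distance from $q_1$ to a cycle in the favourite graph. Then $\varphi(q_1)$ always lies on a cycle or in an earlier chain.

Set aside the leaf of each of the first $k$ chains. Cut what remains of every chain into consecutive \textit{pairs} $(q_1,q_2),(q_3,q_4),\dots$, possibly with one agent left at the end. In the first $k$ chains we call such an agent a \textit{single}. In any other chain she is a leaf, and we set her aside. So there are at most $k$ singles, and at least $k$ agents are set aside, all of them leaves.

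\textit{Seating the pairs and singles.} We go through the chains in order, and through each chain from its start. Let $S_i$ be the set of free seats after $i$ steps. We stop and declare failure if $d(v,S_i)\leq2/3$ for some $v$.

A single takes any free seat adjacent to her favourite. For a pair $(q,q')$, we draw an edge using Lemma \ref{lem:pair}, with $y$ the seat of $\varphi(q)$. We put $q$ at an end of this edge that is adjacent to $y$, and $q'$ at the other end. All seated agents are content. It remains to show that, with positive probability, we never fail.

Fix $v$. A step that fills $j$ seats, $a$ of them adjacent to $v$, satisfies
\[
d(v,S_{i+1})-d(v,S_i)=\frac{j\cdot d(v,S_i)-a}{|S_{i+1}|}.
\]
When a single is seated, all $\lambda$ leaves are still unseated, so $|S_{i+1}|\geq\lambda$. The singles therefore change $d(v,\cdot)$ by at most $k/\lambda<\varepsilon/8$ in total.

When a pair is seated, the expectation of $a$ given the past is exactly $2d(v,S_i)$. The change thus has conditional mean $0$, and its absolute value is at most $2/k$. Let $M_i(v)$ be the sum of the changes caused by pairs during the first $i$ steps, kept constant once the process stops. This is a martingale, so Azuma's inequality gives, for $i\leq n$,
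\[
\Pr\left[M_i(v)\leq-\frac{\varepsilon}{4}\right]\leq\exp\left(-\frac{\varepsilon^2k^2}{128n}\right)=\exp\left(-\Omega(n^{1/7})\right).
\]
With positive probability none of these at most $n^2$ events occurs. In that case, by \eqref{eq:start}, we have $d(v,S_i)\geq2/3+\varepsilon/4$ for every $v$ after every step. The process then does not fail, and at its end only the leaves that were set aside are unseated.
\end{proof}

\begin{theorem}
\label{thm:main}
There is an $n_0$ such that every graph $G$ with $n\geq n_0$ vertices and $\delta(G)\geq2n/3+n^{6/7}$ is B-universal. Moreover, for every preference profile, the coalition-exchange-stable arrangement can be chosen so that more than $2n/3$ agents are adjacent to an agent whom they value most.
\end{theorem}
\begin{proof}
If $\lambda\leq n^{6/7}$, then $3(n-\delta(G))+\lambda\leq n-2n^{6/7}<n$, and Lemma \ref{lem:few} applies. Otherwise, Lemmas \ref{lem:many} and \ref{lem:complete} give a safe arrangement with fewer than $n/3$ discontent agents. In both cases the arrangement is coalition-exchange-stable by Lemma \ref{lem:safe}.
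\end{proof}

We now show that the constant $2/3$ is optimal. We reduce from Partition Into Triangles, the NP-complete problem of deciding whether the vertices of a graph can be partitioned into triangles \cite{garey}.

\begin{theorem}
\label{thm:hard}
For every $n\geq6$ divisible by $3$, there is an instance with binary preferences and $\delta(G)=2n/3-1$ that has no exchange-stable arrangement under B-utility. For every fixed $c>0$, deciding whether an exchange-stable arrangement exists under B-utility is NP-complete, even if preferences are binary and $\delta(G)\geq2n/3-n^c$.
\end{theorem}
\begin{proof}
Let $n=3k$, and partition the agents into $k$ cyclically ordered triples. Each agent gives valuation $1$ to her successor and $0$ to everyone else. Call an agent \textit{unhappy} if she is not adjacent to her successor. Of any two members of a triple, one is the successor of the other, so one of them is unhappy unless they are adjacent.

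The seat graph has three parts $V_1,V_2,V_3$, and all edges between different parts are present. The successor of an unhappy agent therefore sits in her own part. It follows that two unhappy agents in different parts both gain by swapping. We always let $V_2$ be an independent set of size $k+1$. It holds two members of some triple, and hence an unhappy agent. So in an exchange-stable arrangement nobody in $V_1$ is unhappy.

For the first claim, let $V_1$ and $V_3$ be independent sets of sizes $k+1$ and $k-2$. The minimum degree is $2k-1$, and $V_1$ always holds an unhappy agent.

For the second claim, membership in NP is clear. Let $X$ be a graph with $3q\geq3$ vertices. Choose $k\geq2q+2$, polynomially bounded in $q$, with $(3k)^c\geq2q$. Let $V_1$ induce $X$ together with $k-q$ isolated vertices, and let $V_3$ be an independent set of size $k-2q-1$. The largest part has $k+2q$ vertices, so $\delta(G)\geq2n/3-2q\geq2n/3-n^c$.

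Suppose that an exchange-stable arrangement exists. Then any two members of a triple who both sit in $V_1$ are adjacent. The $k-q$ isolated vertices of $G[V_1]$ thus hold members of $k-q$ different triples, none of which has another member in $V_1$. The other $q$ triples must fill $X$, each on a triangle.

Conversely, suppose that $X$ can be partitioned into triangles. Seat $q$ triples on them, and put one member of each other triple on an isolated vertex of $G[V_1]$. For $k-2q-1$ of these triples, put one further member in $V_2$ and one in $V_3$. For the remaining $q+1$, put both further members in $V_2$. All seats are filled, and all unhappy agents sit in $V_2$. The seats of $V_2$ have identical neighbourhoods, so the arrangement is exchange-stable.
\end{proof}

Theorem \ref{thm:main} has no counterpart for S-utility, as the following adaptation of an example of Berriaud et al.\ \cite{berriaud} shows. Let $n\geq4$ be even, and let $G$ be a complete graph minus a perfect matching. Each agent then wants to minimise her valuation of her only non-neighbour. There are two special agents, $a$ and $b$, and the rest are ordinary. Agent $a$ values $b$ at $1$ and the others at $0$. Agent $b$ values $a$ at $0$ and the others at $1$. Ordinary agents value $b$ at $0$, each other at $1$, and $a$ at $2$. If $a$ and $b$ are non-adjacent, then $a$ and any ordinary agent both gain by swapping. Otherwise, $b$ and the non-neighbour of $a$ do.

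\section{Random seat graphs}
\label{sec:random}
In a random graph of density $1/2$, the count in Lemma \ref{lem:complete} fails, because every leaf that we might evict could already be an anchor. On the other hand, every large set of free seats contains short cycles of all lengths, so evictions are rarely needed. It will be enough to protect a small reserve of leaves.

\begin{theorem}
\label{thm:random}
If $\rho=\rho(n)\geq n^{-1/1000}$, then with high probability $G(n,\rho)$ is B-universal. In particular, the proportion of labelled $n$-vertex graphs that are B-universal tends to $1$.
\end{theorem}
\begin{proof}
Let $x=\lceil n^{1/1000}\rceil$, so $\rho\geq1/x$. Fix a set $R$ of $x^{12}$ vertices. With high probability, $G=G(n,\rho)$ has no isolated vertex and satisfies the following properties.
\begin{enumerate}
\item[(R1)] Any two disjoint sets of $x^2$ vertices are joined by an edge.
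\item[(R2)] Every vertex has at most $2\rho|R|$ neighbours in $R$, and every set of at most three vertices has at least $\rho^3|R|/2$ common neighbours in $R$.
\item[(R3)] Each of $G$ and $G-R$ contains every graph that has no more vertices than it does, has maximum degree at most $x^{13}$, and has no subgraph of average degree above $2$.
\end{enumerate}
Property (R1) fails with probability at most $n^{2x^2}e^{-x^3}$. Property (R2) follows from Chernoff's bound, as $\rho^3|R|\geq x^9$. Property (R3) follows from Theorem \ref{known:fnp}, as $x^{156}n^{-1/4}\log^3n=o(\rho)$.

Fix a graph $G$ with these properties, with $n$ large, and then fix any preferences. If $\lambda\leq2x^{12}$, then by Observation \ref{obs:leaves} and (R3) every agent can be seated next to her favourite. So assume that $\lambda>2x^{12}$.

\textit{Choosing the reserve.} The \textit{shortlist} of an agent consists of her $x^2$ highest ranked agents. Let $Q$ be the set of agents who share their favourite with another agent. Since $|Q|\leq2\lambda$, at least $\lambda/2$ leaves appear on the shortlists of at most $4x^2$ members of $Q$. Let $W$ consist of $x^8$ such leaves, and let $Q'$ be the set of members of $Q$ whose shortlist meets $W$. Then $|W\cup Q'|\leq5x^{10}$.

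Let $P_0$ be the smallest set that contains $W$, $Q'$ and all favourite cycles, and satisfies $\varphi(P_0)\subseteq P_0$. In the favourite graph restricted to $P_0$, only members of $W\cup Q'$ can have in-degree zero. By the argument of Observation \ref{obs:leaves}, its maximum degree is at most $5x^{10}+2$. Also, $P_0$ omits at least $\lambda-5x^{10}\geq|R|$ leaves. By (R3), we can seat $P_0\setminus W$ outside $R$ with all its members content.

Now seat the members of $W$ one by one, each in a uniformly random free seat of $R$ that is adjacent to her favourite. Fix two vertices $u$ and $v$. By (R2), whatever the earlier choices were, the next seat is adjacent to both with probability at least
\[
\frac{\rho^3|R|/2-x^8}{2\rho|R|}\geq\frac{\rho^2}{8}\geq\frac{1}{8x^2}.
\]
By Chernoff's bound and a union bound, we can make the choices so that
\begin{equation}
\label{eq:reserve}
\text{any two seats have at least $x^6/16$ common neighbours occupied by $W$.}
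\end{equation}
Exactly the members of $P_0$ are now seated, and all are content. From here on, call a member of $W$ \textit{spare} if she has never been evicted and has never been an anchor. At this point all of them are spare.

\textit{Seating the others.} Suppose that $r\geq1$ seats are free. If \Place{} applies to a single agent, we apply it. Otherwise take a target cycle, say of length $\ell$, and let $h=\max\{1,\lfloor r/(4x^4)\rfloor\}$. By (R1), $G$ has no independent set of size $2x^2$. Using Theorem \ref{known:be}, the free seats therefore contain an edge if $h\geq2$, and a cycle of each length from $3$ to $h$.

If $\ell\leq h$, we \Place{} the whole target cycle. If $\ell>h$, take a path $z_1,\dots,z_h$ of free seats. By Lemma \ref{lem:stuck}, the target cycle contains an agent $t$ whose favourite is closed. Choose a spare $w$ adjacent to both $\varphi(t)$ and $z_1$; we show below that one exists. Apply \Evict{} to $t$ and $w$, which changes no target on the rest of the cycle. Then \Place{} the $h$ agents who precede $t$ on the cycle at $z_1,\dots,z_h$, with the immediate predecessor of $t$ at $z_1$.

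Every round seats more agents and preserves safety. By Lemma \ref{lem:safe}, it only remains to show that the required spare agent exists.

\textit{The reserve suffices.} A round with an eviction fills $h\geq r/(8x^4)$ free seats. So at any time there have been at most $K=1+8x^4\ln n$ evictions. Apart from being evicted, a member of $W$ can stop being spare only when \Place{} seats an agent $p$ whose target she is. We count these events in three groups.
\begin{itemize}
\item The agent $p$ was previously evicted. This happens at most $K$ times.
\item The operation starts with fewer than $x^2$ free seats. Fewer than $x^2$ agents in total are seated by such operations.
\item The operation starts with at least $x^2$ free seats, and $p\notin P_0$. By (R1), fewer than $x^2$ agents are closed, so the target of $p$ is on her shortlist. As $p\notin Q'$, it follows that $p\notin Q$. Her target is a leaf, so her favourite is closed, and is nobody else's favourite. Closed agents remain closed under \Place{} and \Evict{}. Hence fewer than $x^2$ agents are ever closed while at least $x^2$ seats are free, and there are fewer than $x^2$ events in this group.
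\end{itemize}
Thus at most $2K+2x^2<x^6/16$ members of $W$ are not spare. Spare agents are still in their original seats, so \eqref{eq:reserve} provides the agent $w$.

The last sentence of the theorem is the case $\rho=1/2$.
\end{proof}

Some density is necessary. The next result shows that a B-universal graph with good expansion and sublinear degrees must be almost covered by disjoint triangles.

\begin{proposition}
\label{prop:expander}
Let $G$ have maximum degree $\Delta$, and suppose that any two disjoint sets of $m\geq1$ vertices are joined by an edge. If $G$ has at most $\lfloor n/3\rfloor-4m-\Delta$ vertex-disjoint triangles, then some preference profile has no exchange-stable arrangement under B-utility.
\end{proposition}
\begin{proof}
Label the agents $1,\dots,n$ and form $\lfloor n/3\rfloor$ disjoint cyclically ordered triples. Let $f_p(q)=n+1$ if $q$ is the successor of $p$, and $f_p(q)=q$ otherwise. Fix an arrangement, and call a member of a triple unhappy if she is not adjacent to her successor. Every triple that is not seated on a triangle has an unhappy member, so at least $4m+\Delta$ agents are unhappy.

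The utility of an unhappy agent is the largest label among her neighbours, or $0$ if she has none. Sort the unhappy agents by non-increasing utility. Let $X$ be the first $m$ and $Y$ the last $3m$. A given positive utility is shared by at most $\Delta$ of them, and fewer than $2m$ seats are isolated. So every member of $X$ has strictly higher utility than every member of $Y$.

Delete from $Y$ the successor and the best neighbour of each member of $X$. At least $m$ agents remain, and so one of them, $q$, is adjacent to the successor of some $p\in X$. After swapping, $p$ is next to her successor, and $q$ is next to the former best neighbour of $p$. Both gain.
\end{proof}

\begin{corollary}
\label{cor:sparse}
If $n\rho\to\infty$ and $\rho=o(n^{-2/3})$, then with high probability some preference profile has no exchange-stable arrangement on $G(n,\rho)$ under B-utility.
\end{corollary}
\begin{proof}
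Take $m=\lfloor n/20\rfloor$. The hypothesis on pairs of sets fails with probability at most $4^ne^{-\rho m^2}=o(1)$. With high probability $\Delta\leq n/20$, and by Markov's inequality there are $o(n)$ triangles. Now apply Proposition \ref{prop:expander}.
\end{proof}

\section{Conclusion}
\label{sec:conc}
Under B-utility, the seat graph alone can guarantee stability against all coalitions, for all preferences. This is so for almost every graph, and for every sufficiently large graph whose minimum degree is at least $2n/3+n^{6/7}$. Slightly below $2n/3$, even deciding whether an exchange-stable arrangement exists is NP-complete.

Several questions remain. We conjecture that $\delta(G)\geq2n/3$ suffices for all $n$, but our proof needs the lower-order term. We have proved a polynomial running time for general graphs only when $\delta(G)\geq4n/5$. For random graphs, our exponents $-2/3$ and $-1/1000$ are far apart. We have not optimised the second, and we expect the first to be the truth. Finally, Proposition \ref{prop:tables} covers paths and the higher powers of a cycle, but we do not know whether the cycle itself always has an exchange-stable arrangement under B-utility.

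\end{document}
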